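# Sharp Input-to-State Stability Guarantees for Koopman Data-Driven Predictive Control with Interpolated Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Koopman predictive controller with interpolated initial state of de Jong, Breschi, Schoukens and Lazar. Its known input-to-state stability (ISS) bound involves a prediction error that the controller itself generates and that can diverge. We prove ISS with respect to the model residual instead. For Lipschitz models, which may be nonlinear and unstable, the bound is exponential and holds on a neighborhood of the whole feasible set, with hard input constraints and no constraint tightening. One extra interpolated term extends this result to multi-step predictors that differ slightly from the iterated model, for which the original scheme can become infeasible. For linear models we determine the global behavior exactly. For every horizon and all weights, the closed loop is ISS, ISS for small residuals, or integral ISS if and only if the spectral radius is at most one and the unit-circle Jordan blocks have size at most zero, one or two, respectively. Unstable models need a large enough regularization weight, and our threshold for it is exact in the scalar case.

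## I. Introduction

Koopman model predictive control (MPC) replaces a nonlinear plant by a model acting on a vector of observables. When that model is linear, the online problem is a quadratic program (QP) [1]. Such models are generally inexact [2], so the controller must tolerate a residual at every step.

Tube methods do so by tightening the constraints according to a known error bound [3], [4], [5]. De Jong, Breschi, Schoukens and Lazar [6] avoid tightening. Adapting an idea of Köhler and Zeilinger [7], they let the optimizer place the initial state anywhere between the lifted measurement and the previous prediction. Their main theorem [6, Thm. 4.5] gives input-to-state stability (ISS) with respect to the difference $e(k)$ between these two points.

That theorem leaves two gaps. The first is that $e(k)$ is not the error of the model. For a linear model with matrix $A$, residual $w(k)$ and interpolation variable $\xi_k\in[0,1]$, it obeys $e(k+1)=\xi_kAe(k)-w(k)$. A bound in terms of $e$ is therefore compatible with an unstable loop, and Shang, Cortés and Zheng [8] have pointed out that $e$ may be unbounded. The second is that the feasibility proof in [6] treats the multi-step predictor as an iterated one-step model, which a least-squares predictor need not be.

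The closest results on these issues concern other controllers. Exponential stability under proportional errors is proved in [8] on a sublevel set, with the state constraints removed; see [9] for nonlinear input-output models. Köhler and Zeilinger [10] obtain global ISS by penalizing a free initial state with an incremental Lyapunov function. With hard input constraints this needs an asymptotically stable model, and for Lyapunov stable models they obtain semi-global stability without disturbances. Steffen and Cannon [11] treat inconsistent multi-step predictors with known error sets, and obtain robust constraint satisfaction and practical ISS. Some safeguard is needed in general, since constrained nominal MPC can have no robustness at all [12].

We close both gaps in three steps. First, we interpolate the inconsistency of the predictor together with the initial state. The resulting scheme is recursively feasible for every predictor and equals that of [6] for consistent ones. Second, for nearly consistent predictors, we prove exponential ISS with respect to $w$ around the whole feasible set. This needs neither open-loop stability, convexity, nor continuity of the value function. Third, for the unmodified QP of [6], we give necessary and sufficient conditions for each of three global stability properties.

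Section II states the setting. Section III treats general models and Section IV treats linear ones. Section V contains examples, and Section VI concludes.

*Notation and basic definitions:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|z\|_P:=(z^\top Pz)^{1/2}$, and $\|w\|_\infty:=\sup_k\|w(k)\|$. The spectral radius is $\rho(\cdot)$, and $\operatorname{col}$ stacks vectors. The classes $\mathcal K$ and $\mathcal{KL}$ are as in [13]. The letters $C,c$ denote positive constants that may change between occurrences and never depend on time, the initial state or the residual.

## II. Preliminaries & problem statement

Consider an unknown system
$$x(k+1)=f(x(k),u(k)),\qquad y(k)=h(x(k)),\qquad u(k)\in\mathbb U\subset\mathbb R^m. \tag{1}$$
As in [6], the lifted state is $z(k):=\varphi(\mathbf x_{\rm ini}(k))\in\mathbb R^L$, where $\mathbf x_{\rm ini}(k)$ collects recent inputs and outputs and $\varphi$ is a learned vector of observables. Given a one-step model $F$, the *residual* $w$ is defined by
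$$z(k+1)=F(z(k),u(k))+w(k). \tag{2}$$
Fix a horizon $N\ge1$. Let $\mathcal F(z,\mathbf u)$ stack the $N$ states obtained by iterating $F$ from $z$ under $\mathbf u\in\mathbb U^N$. The controller uses a multi-step predictor $\mathcal P$, which may differ from $\mathcal F$.

**Assumption II.1.** The maps $F$ and $\mathcal P$ are continuous, and $F(\cdot,u)$ is $L_F$-Lipschitz for every $u\in\mathbb U$. For some $\varepsilon\ge0$,
$$\|\mathcal P(z,\mathbf u)-\mathcal F(z,\mathbf u)\|\le\varepsilon\|\operatorname{col}(z,\mathbf u)\|\qquad\text{on }\mathbb R^L\times\mathbb U^N. \tag{3}$$

For $F(z,u)=Az+Bu$, every linear predictor $\Psi z+\Gamma\mathbf u$ satisfies (3) for some $\varepsilon$. The proofs in [6] cover $\varepsilon=0$. Bilinear models $F$ are also admitted, since $\mathbb U$ will be compact.

Let $l(z,u):=\|z\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$.

**Assumption II.2.** The sets $\mathbb U$ and $\mathbb X_T\subseteq\mathbb X_z$ are compact and contain the origin in their interiors. There are $K$ and $P\succ0$ such that every $z\in\mathbb X_T$ satisfies
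$$Kz\in\mathbb U,\qquad F(z,Kz)\in\mathbb X_T,\qquad \|F(z,Kz)\|_P^2+l(z,Kz)\le\|z\|_P^2. \tag{4}$$

For linear $F$ this is [6, Assumption 4.1], with the matrix inequality oriented as in the proofs there. It implies $F(0,0)=0$ and $P\succeq Q$. Both assumptions hold throughout.

Put $\mathbb Z:=\mathbb X_z^{N-1}\times\mathbb X_T$ and define
$$\mathbb X_f:=\{z:\ \mathcal P(z,\mathbf u)\in\mathbb Z\text{ for some }\mathbf u\in\mathbb U^N\},\qquad \mathbb F:=\mathbb X_f\cap\mathbb X_z .$$
The feasible set $\mathbb F$ is compact and contains the origin. We use the following stability notions, cf. [13], [14].

**Definition II.3.** System (2) under a given controller is:

- *exponentially ISS around $\mathbb F$* if there are $C,\delta>0$ and $\eta\in(0,1)$ such that $\operatorname{dist}(z(0),\mathbb F)\le\delta$ and $\|w\|_\infty\le\delta$ imply
$$\|z(k)\|\le C\eta^k\|z(0)\|+C\sum_{j<k}\eta^{k-1-j}\|w(j)\|\qquad\forall k; \tag{5}$$
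- *globally ISS* if $\|z(k)\|\le\beta(\|z(0)\|,k)+\gamma(\|w\|_\infty)$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, for all $z(0)$ and all bounded $w$;
- *globally ISS for small residuals* if, for some $\delta>0$, this holds for all $z(0)$ whenever $\|w\|_\infty\le\delta$;
- *globally asymptotically stable (GAS)* if it holds for all $z(0)$ when $w=0$;
- *integral ISS* if $\|z(k)\|\le\beta(\|z(0)\|,k)+\gamma\big(\sum_{j<k}\|w(j)\|\big)$ for some such $\beta,\gamma$ and all $z(0)$ and $w$.

**Remark II.4.** Here $z(0)$ and $w$ are free, so our upper bounds hold along the trajectories of every plant (1). Our counterexamples are realized by linear plants with measured state and an additive disturbance. They need not occur for a particular nonlinear plant.

### A. Problem Statement

**Problem II.5.** Using the predictor $\mathcal P$ and the untightened constraints, obtain recursive feasibility and exponential ISS around $\mathbb F$ with respect to the residual.

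**Problem II.6.** Determine exactly when the controller of [6] has each global property in Definition II.3.

## III. Koopman data-driven predictive control with interpolated predictions

Write $p_k:=z^*_{1|k-1}$ for the previous one-step prediction, and let
$$e(k):=p_k-z(k),\qquad g(k):=\operatorname{col}(e(k),\Delta(k)),$$
with $\Delta(k)$ defined below. With $J(z_0,\mathbf z,\mathbf u):=\sum_{i<N}l(z_i,u_i)+\|z_N\|_P^2$ and $\mathbf z=\operatorname{col}(z_1,\dots,z_N)$, the controller solves
$$\begin{aligned}
\min_{z_0,\mathbf z,\mathbf u,\xi}\quad&J(z_0,\mathbf z,\mathbf u)+\lambda\xi^2\|g(k)\|^2\\
\text{subject to}\quad&z_0=z(k)+\xi e(k),\\
&\mathbf z=\mathcal P(z_0,\mathbf u)+\xi\Delta(k),\\
&\mathbf z\in\mathbb Z,\quad\mathbf u\in\mathbb U^N,\quad\xi\in[0,1],
\end{aligned}\tag{6}$$
where $\lambda>0$. If (6) is feasible, a minimizer exists by compactness. Choose any minimizer, with entries $z^*_{i|k}$, $u^*_{i|k}$, $\xi_k$, and apply $u(k)=u^*_{0|k}$. We write $s_k:=z^*_{0|k}$, $V_k$ for the optimal value, and $J_k$ for its first term.

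The shifted sequences and the next inconsistency are
$$\begin{aligned}
\tilde{\mathbf u}&:=\operatorname{col}(u^*_{1|k},\dots,u^*_{N-1|k},Kz^*_{N|k}),\\
\tilde{\mathbf z}&:=\operatorname{col}(z^*_{2|k},\dots,z^*_{N|k},F(z^*_{N|k},Kz^*_{N|k})),\\
\Delta(k+1)&:=\tilde{\mathbf z}-\mathcal P(p_{k+1},\tilde{\mathbf u}).
\end{aligned}\tag{7}$$
We set $\Delta(0)=0$. Unless stated otherwise, $p_0$ is a point of $\mathbb F$ nearest to $z(0)$, so that $\xi=1$ is feasible at time zero.

If $\varepsilon=0$, then $\Delta\equiv0$ by induction, and for linear $F$ problem (6) is exactly the scheme of [6]. For any linear predictor and polytopic sets, (6) is a QP of the same size as that scheme. Scaling several constraint residuals by one variable is a classical device in sequential quadratic programming [15].

### A. Properties of the scheme

We first extend the guarantees of [6] to all predictors, using the shift argument of that paper.

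**Theorem III.1.** Let $\lambda>0$ and $\varepsilon\ge0$ be arbitrary, and let $p_0\in\mathbb X_z$ be any point for which (6) is feasible at time zero. Then (6) is feasible at all times and $\|u(k)\|\le C\|z(k)\|$. Moreover, for some $\eta\in(0,1)$,
$$\|z(k)\|\le C\eta^k\|z(0)\|+C\max_{j\le k}\|g(j)\|. \tag{8}$$

*Proof.* By (4) and (7), the point $(p_{k+1},\tilde{\mathbf z},\tilde{\mathbf u},1)$ is feasible at time $k+1$. Evaluating its cost with (4) gives
$$J_{k+1}\le V_{k+1}\le J_k-\|s_k\|_Q^2+\lambda\|g(k+1)\|^2. \tag{9}$$
We have $V_k\ge J_k+\lambda\|s_k-z(k)\|^2$ and $\|s_k\|_Q^2+\lambda\|s_k-z(k)\|^2\ge c\|z(k)\|^2$. Hence
$$V_k\ge c\|z(k)\|^2,\qquad V_{k+1}\le V_k-c\|z(k)\|^2+\lambda\|g(k+1)\|^2 .$$

For small $z(k)$, the choice $\xi=0$, $\mathbf u=0$ is feasible and costs at most $C\|z(k)\|^2$, because $\|\mathcal P(z,0)\|\le C\|z\|$. In all cases $V_k\le C(1+\|z(k)\|^2)$, because $p_k$, $\Delta(k)$, $\mathbf z$ and $\mathbf u$ lie in fixed bounded sets. Together these give $V_k\le C\|z(k)\|^2$. This yields the input bound and $V_{k+1}\le\eta^2V_k+\lambda\|g(k+1)\|^2$ for some $\eta\in(0,1)$. Iterating proves (8). ∎

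For $\varepsilon=0$, (8) is the main theorem of [6], with an exponential rate, a linear gain and no hypothesis on the value function. To replace $g$ by $w$, we show that $g$ stays small long enough for the state to approach the origin. Once there, the state contracts regardless of the controller's memory.

**Lemma III.2.** For all predictors with $\varepsilon\le1$, and with one constant $C$,
$$\|g(k+1)\|\le C\big(\|g(k)\|+\varepsilon\big)+\|w(k)\|.$$

*Proof.* Let $\mathbf u^*$ be the optimal input sequence at time $k$. Let $\bar z_1,\dots,\bar z_{N+1}$ be the iterates of $F$ from $s_k$ under $\operatorname{col}(\mathbf u^*,Kz^*_{N|k})$. By (3) and (6),
$$\|z^*_{i|k}-\bar z_i\|\le\zeta:=\|\Delta(k)\|+\varepsilon\|\operatorname{col}(s_k,\mathbf u^*)\|,\qquad 1\le i\le N.$$
Since $\|s_k\|\le\|p_k\|+\|e(k)\|$, we have $\zeta\le C(\|g(k)\|+\varepsilon)$. By (2),
$$\|e(k+1)\|\le\zeta+L_F\|e(k)\|+\|w(k)\|.$$
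The $i$-th block of $\tilde{\mathbf z}$ is within $\max\{1,L_F\}\zeta$ of $\bar z_{i+1}$. The $i$-th block of $\mathcal F(p_{k+1},\tilde{\mathbf u})$ is within $L_F^i\zeta$ of the same point. As $p_{k+1}$ and $\tilde{\mathbf u}$ are bounded, (3) gives $\|\Delta(k+1)\|\le C(\zeta+\varepsilon)$. ∎

For the local analysis, define
$$q:=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\},\quad \chi:=\lambda_{\max}(Q^{-1}P)\ge1,\quad \ell^2:=\|P\|\sum_{i=0}^NL_F^{2i},$$
$$\hat J(z,\mathbf u):=J(z,\mathcal F(z,\mathbf u),\mathbf u),\qquad W(z):=\min_{\mathbf u\in\mathbb U^N}\hat J(z,\mathbf u)^{1/2}.$$
No state or terminal constraint enters $W$. Because $J^{1/2}$ is a norm, both $\hat J(\cdot,\mathbf u)^{1/2}$ and $W$ are $\ell$-Lipschitz, and $\sqrt q\|z\|\le W(z)\le\ell\|z\|$. Applying the terminal law gives
$$W(z)^2\le\|z\|_P^2\le\chi\|z\|_Q^2\qquad\forall z\in\mathbb X_T. \tag{10}$$
The next lemma is in the spirit of suboptimal MPC [16]. It shows that the computed input is nearly optimal for the measured state.

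**Lemma III.3.** Let $\lambda>2\chi\ell^2$. There are $r>0$, $\varepsilon_0\in(0,1]$ and $\eta\in(0,1)$ such that $\varepsilon\le\varepsilon_0$ and $W(z(k))\le r$ imply $z(k)\in\mathbb X_T$ and
$$W(z(k+1))\le\eta W(z(k))+\ell\|w(k)\|. \tag{11}$$

*Proof.* Put $\omega:=1+\varepsilon_0\sqrt{\|P\|/q}$. Choose $\varepsilon_0$ so small that
$$\eta^2:=\omega^4(1+2\ell^2/\lambda)-1/\chi<1.$$
Then $\omega^2\le\eta^2+1/\chi\le2$. Choose $r$ such that $q\|z\|^2\le2r^2$ implies $z\in\mathbb X_T$. All states of a sequence with $J\le2r^2$ then lie in $\mathbb X_T$.

Write $z=z(k)$. Take $\xi=0$ and an input sequence attaining $W(z)$. By (3), this candidate has $J^{1/2}\le\omega W(z)$. It is therefore feasible, and $V_k^{1/2}\le\omega W(z)$.

For the optimal input $\mathbf u^*$ of (6), the Lipschitz bound, (3) and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\hat J(z,\mathbf u^*)^{1/2}&\le\hat J(s_k,\mathbf u^*)^{1/2}+\ell\xi_k\|e(k)\|\\
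&\le\omega J_k^{1/2}+\ell\xi_k\big(\|\Delta(k)\|+\|e(k)\|\big)\\
&\le\omega(1+2\ell^2/\lambda)^{1/2}V_k^{1/2}.
\end{aligned}$$
Thus $\hat J(z,\mathbf u^*)\le(\eta^2+1/\chi)W(z)^2\le2r^2$, so the iterates of $F$ from $z$ under $\mathbf u^*$ end in $\mathbb X_T$. Shift them and append the terminal law. By (4) and (10),
$$W(F(z,u(k)))^2\le\hat J(z,\mathbf u^*)-\|z\|_Q^2\le\eta^2W(z)^2 .$$
Since $W$ is $\ell$-Lipschitz, (11) follows. ∎

**Theorem III.4.** Let $\lambda>2\chi\ell^2$. There are $\delta,C>0$, $\eta\in(0,1)$ and $M\in\mathbb N$, independent of the predictor, such that (5) holds whenever
$$\delta':=\max\{\varepsilon,\ \operatorname{dist}(z(0),\mathbb F),\ \|w\|_\infty\}\le\delta .$$
In addition, $\operatorname{dist}(z(k),\mathbb X_z)\le C\delta'$ for $k<M$, and $z(k)\in\mathbb X_z$ for $k\ge M$.

*Proof.* Take $r,\varepsilon_0,\eta$ from Lemma III.3, and let $\bar J$ be the maximum of $J$ on $\mathbb X_z^{N+1}\times\mathbb U^N$. The choice $\xi=1$ gives $J_0\le\bar J+\lambda\|g(0)\|^2$. Summing (9) and using $J_{M-1}\ge q\|s_{M-1}\|^2$, we obtain
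$$q\sum_{k<M}\|s_k\|^2\le\bar J+\lambda\sum_{k<M}\|g(k)\|^2. \tag{12}$$
Fix $M$ with $(\bar J+1)/(qM)\le r^2/(2\ell)^2$. Since $\|g(0)\|\le\delta'$, Lemma III.2 gives $\|g(k)\|\le C_M\delta'$ for $k<M$. Choose $\delta\le\varepsilon_0$ such that
$$C_M\delta\le\min\{r/(2\ell),(\lambda M)^{-1/2}\},\qquad \ell\delta\le(1-\eta)r .$$
By (12), some $k<M$ has $\|s_k\|\le r/(2\ell)$. For this $k$ we get $\|z(k)\|\le r/\ell$, and so $W(z(k))\le r$.

Let $k_*<M$ be the first time with $W(z(k))\le r$. By (11) this inequality persists, and for $k\ge k_*$ we have $z(k)\in\mathbb X_T$ and
$$\sqrt q\|z(k)\|\le\ell\eta^{k-k_*}\|z(k_*)\|+\ell\sum_{j=k_*}^{k-1}\eta^{k-1-j}\|w(j)\| .$$
For $k<M$ we have $\operatorname{dist}(z(k),\mathbb X_z)\le\|e(k)\|\le C_M\delta'$, so these states are uniformly bounded. If $k_*>0$, then $\|z(0)\|>r/\ell$, and hence $\|z(k)\|\le C\eta^k\|z(0)\|$ for $k\le k_*$. This also holds trivially if $k_*=0$. Combining the two bounds proves (5). ∎

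**Corollary III.5.** Suppose that the closed loop (2), (6) is exponentially ISS around $\mathbb F$, with margin $\delta$. There is $\vartheta>0$ with the following property. If $\|w(k)\|\le\vartheta(\|z(k)\|+\|u(k)\|)$ for all $k$ and $\operatorname{dist}(z(0),\mathbb F)\le\delta$, then $\|z(k)\|\le C\bar\eta^k\|z(0)\|$ for a fixed $\bar\eta<1$.

*Proof.* By Theorem III.1, $\|w(k)\|\le C_1\vartheta\|z(k)\|$. With $C,\eta$ from (5), put $\bar\eta:=\eta+CC_1\vartheta$. The initial states form a bounded set, so for small $\vartheta$ we have $\bar\eta<1$ and $CC_1\vartheta\|z(0)\|\le\delta$. If the claim holds before time $k$, then $\|w(j)\|\le\delta$ for $j<k$. By causality, (5) applies at time $k$ and gives $\|z(k)\|\le C\eta^k\|z(0)\|+C(\bar\eta^k-\eta^k)\|z(0)\|$. ∎

Compared with [8, Thm. 4], the model may be nonlinear and the state constraints remain in the problem. The region of attraction contains all of $\mathbb F$ in its interior.

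## IV. Exact stability conditions for linear-in-control input models

We now take the setting analyzed in [6]: $F(z,u)=Az+Bu$ and $\varepsilon=0$, with $\mathbb X_z,\mathbb X_T,\mathbb U$ convex polytopes. With $d_k:=s_k-z(k)$,
$$d_k=\xi_ke(k),\qquad p_k-s_k=(1-\xi_k)e(k),\qquad e(k+1)=Ad_k-w(k). \tag{13}$$
If $\rho(A)=1$, let $\nu$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus one. Put $\nu:=0$ if $\rho(A)<1$, and $\nu:=\infty$ if $\rho(A)>1$.

For $s\in\mathbb X_f$, let $\psi(s)^2$ be the optimal cost of the constrained nominal problem started at $s$. Then $s_k$ minimizes $\psi(s)^2+\lambda\|s-z(k)\|^2$ over the points of $\mathbb X_f$ on the segment from $z(k)$ to $p_k$.

Let $\|s\|_{P_N}^2$ and $K_Ns$ be the optimal cost and first input of the unconstrained nominal problem. Put $\ell_0:=\|P_N\|^{1/2}$, and let $\kappa_0$ be the operator norm of $A+BK_N$ induced by $\|\cdot\|_{P_N}$.

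**Lemma IV.1.** There are $\ell_1>0$, $\kappa\in[0,1)$ and an open ball $\mathbb B\subseteq\mathbb X_T$ centered at the origin, all independent of $\lambda$, such that:

1. $\psi$ is $\ell_1$-Lipschitz on $\mathbb X_f$, and $\psi(p_{k+1})\le\kappa\psi(s_k)$.
2. On $\mathbb B$, $\psi(s)=\|s\|_{P_N}$ and the first optimal input is $K_Ns$. Also, $\kappa_0\le\kappa$.
3. $\|s_k\|+\|d_k\|\le C\|z(k)\|$, with $C$ independent of $\lambda$.
4. If $s_k\in\mathbb B$, then $\lambda\|d_k\|\le\ell_0\psi(s_k)$. In all cases, $\psi(s_k)\ge c\min\{1,\|z(k)\|\}$.

*Proof.* Hoffman's bound [17] states that, for a fixed matrix $G$, the distance from $\mathbf u$ to any nonempty set $\{\mathbf v:G\mathbf v\le b\}$ is at most $C_G\|(G\mathbf u-b)^+\|$. The nominal constraints have this form, with $b$ affine in $s$. So for $s,s'\in\mathbb X_f$, the optimal input for $s$ is within $C\|s-s'\|$ of a feasible input for $s'$. Since $\hat J^{1/2}$ is a norm, $\psi$ is Lipschitz, and $\sqrt q\|s\|\le\psi(s)\le\ell_1\|s\|$. By the shift argument, the nominal successor $s^+$ of any $s\in\mathbb X_f$ satisfies $\psi(s^+)^2\le\psi(s)^2-q\|s\|^2$. This proves item 1 with $\kappa^2=1-q/\ell_1^2$.

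The unconstrained optimizer is linear in $s$, so it is feasible for small $s$. Applying $\psi(s^+)\le\kappa\psi(s)$ to small $s$ gives $\kappa_0\le\kappa$. This proves item 2.

If $z(k)\in\mathbb B$, comparison with $\xi=0$ gives $\psi(s_k)\le\psi(z(k))$. Otherwise $\|s_k\|\le\max\{\|z(k)\|,\|p_k\|\}\le C\|z(k)\|$. This proves item 3.

If $s_k\in\mathbb B$, then $s_k-td_k$ is feasible for small $t>0$. Differentiating the cost at $t=0$ gives
$$\lambda\|d_k\|^2\le-s_k^\top P_Nd_k\le\ell_0\psi(s_k)\|d_k\|.$$
It follows that $\|z(k)\|\le(q^{-1/2}+\ell_0/\lambda)\psi(s_k)$. Outside $\mathbb B$, $\psi$ is bounded away from zero. This proves item 4. ∎

Item 1 and (13) give
$$\psi(s_{k+1})\le\kappa\psi(s_k)+\ell_1(1-\xi_{k+1})\|e(k+1)\|. \tag{14}$$

As in [10], our Lyapunov functions add a nominal cost and a measure of the relaxation. Here that measure need not be the penalty used online. Call $H:\mathbb R^L\to\mathbb R$ a *weight* if it is Lipschitz, $H(b)\ge\|b\|$, and $H(tb)=tH(b)$ for $t\ge0$. For $\bar\ell>0$, put
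$$\Phi_k:=\psi(s_k)+\bar\ell H(d_k).$$
By Lemma IV.1, $c\|z(k)\|\le\Phi_k\le C\|z(k)\|$. Suppose that $\psi$ is $\bar\ell$-Lipschitz between $p_{k+1}$ and $s_{k+1}$. Then, whatever the value of $\xi_{k+1}$,
$$\begin{aligned}
\Phi_{k+1}&\le\psi(p_{k+1})+\bar\ell(1-\xi_{k+1})\|e(k+1)\|+\bar\ell\xi_{k+1}H(e(k+1))\\
&\le\psi(p_{k+1})+\bar\ell H(Ad_k)+C\|w(k)\|.
\end{aligned}\tag{15}$$

To construct weights, let $\sigma(A)$ be the infimum of those $\sigma>0$ for which some $n\ge1$ satisfies
$$\|A^nb\|\le\sigma\sum_{j<n}\|A^jb\|\qquad\forall b\in\mathbb R^L. \tag{16}$$

**Lemma IV.2.** If $\rho(A)\le1$, then $\sigma(A)=0$. Otherwise $\sigma(A)\le\|A\|-1$, with equality when $L=1$. For every $\sigma>\sigma(A)$ there is a weight with $H(Ab)\le H(b)+\sigma\|b\|$ for all $b$.

The proof is in the Appendix. We define the threshold
$$\lambda_*:=\frac{\|P_N\|\,\sigma(A)}{1-\kappa_0}. \tag{17}$$

**Lemma IV.3.** Let $\lambda_1>\lambda_*$. There are $r_0,\delta_0,C>0$ and $\eta\in(0,1)$ such that the following holds for all $\lambda\ge\lambda_1$ and $\|w\|_\infty\le\delta_0$. Let $k_*$ be the first time with $\|z(k)\|\le r_0$. If $\Theta\ge1$ bounds both $k_*$ and $\max_{k\le k_*}\|z(k)\|$, then
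$$\|z(k)\|\le C\Theta\,\eta^{k-\Theta}\|z(0)\|+C\sum_{j<k}\eta^{k-1-j}\|w(j)\|\qquad\forall k. \tag{18}$$

*Proof.* Choose $\sigma>\sigma(A)$ with $\theta:=1-\kappa_0-\sigma\ell_0^2/\lambda_1>0$. Take $H$ from Lemma IV.2 and $\bar\ell=\ell_0$. There is $r>0$ such that $\Phi_k\le r$ and $\|w(k)\|\le r$ place $s_k$, $p_{k+1}$ and $z(k+1)$ in $\mathbb B$, and hence also $s_{k+1}$. In that case, (15) and Lemma IV.1 give
$$\begin{aligned}
\Phi_{k+1}&\le\kappa_0\psi(s_k)+\ell_0H(d_k)+\ell_0\sigma\|d_k\|+C\|w(k)\|\\
&\le\Phi_k-\theta\psi(s_k)+C\|w(k)\|.
\end{aligned}$$
Item 4 also gives $\Phi_k\le(1+C/\lambda_1)\psi(s_k)$. Therefore $\Phi_{k+1}\le\eta\Phi_k+C\|w(k)\|$ for some $\eta\in(0,1)$.

For small $r_0$ and $\delta_0$, the inequality $\Phi_k\le r$ holds at $k_*$ and persists, so (5) holds with initial time $k_*$. If $k_*>0$, then $\|z(0)\|>r_0$, so $\|z(k)\|\le\Theta\|z(0)\|/r_0$ for $k\le k_*$. These two facts give (18). ∎

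**Theorem IV.4.** Consider the controller of [6] in the setting of this section.

**(a)** If $\lambda>\lambda_*$, the closed loop is exponentially ISS around $\mathbb F$. For any $\lambda_1>\lambda_*$, the constants can be chosen uniformly over $\lambda\ge\lambda_1$. In particular, every $\lambda>0$ works when $\rho(A)\le1$.

**(b)** If $\rho(A)>1$ and $\lambda$ is small enough, an arbitrarily small residual at a single time produces an unbounded trajectory from $z(0)=0$. If $L=1$, exponential ISS around $\mathbb F$ holds if and only if $\lambda>\lambda_*$.

For every $\lambda>0$:

**(c)** The closed loop is globally ISS if and only if $\nu=0$.

**(d)** It is globally ISS for small residuals if and only if $\nu\le1$.

**(e)** Integral ISS, GAS and $\nu\le2$ are equivalent. If $\nu=2$ and $w=0$, then for all large $t$,
$$\exp(ct)\le\sup_{\|z(0)\|\le t}\ \sup_k\|z(k)\|\le\exp(Ct). \tag{19}$$

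*Proof.* *Part (a).* Let $\|e(0)\|\le\delta$ and $\|w\|_\infty\le\delta$. By (13), $\|e(k)\|\le C_M\delta$ for $k\le M$. By (14), $\|z(M)\|\le C\kappa^M+C_M'\delta$. None of these constants depends on $\lambda$. Choose first $M$ and then $\delta\le\delta_0$ so that this is at most $r_0$. Lemma IV.3 then applies with a constant $\Theta$.

*Part (b).* Let $\rho:=\rho(A)>1$. There is a real invariant subspace $\mathcal V\ne\{0\}$ with a norm $|\cdot|\ge\|\cdot\|$ in which $|Ab|=\rho|b|$. Take $z(0)=0$, $w(0)\in\mathcal V\setminus\{0\}$, and $w(k)=0$ afterwards. Then $p_1=0$, $e(1)\neq0$, and $e(k)\in\mathcal V$ for all $k$.

Put $\tau:=\sqrt\lambda/(1-\kappa)$. Suppose that $\psi(p_k)\le\kappa\tau|e(k)|$, which holds for $k=1$. Comparison with $\xi=1$ gives
$$\psi(s_k)\le\psi(p_k)+\sqrt\lambda\,|e(k)|\le\tau|e(k)|.$$
Hence $(1-\xi_k)|e(k)|=|p_k-s_k|\le C\tau|e(k)|$, with $C$ independent of $\lambda$. It follows that $|e(k+1)|\ge\rho(1-C\tau)|e(k)|$, and this factor exceeds one for small $\lambda$. Then $\psi(p_{k+1})\le\kappa\tau|e(k+1)|$, which closes the induction. Since $p_k\in\mathbb X_z$, the state diverges with $e(k)$.

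Now let $L=1$ and $0<\lambda\le\lambda_*$, so that $|A|>1$. Use the same residual and put $\alpha:=\lambda/(\lambda+P_N)$. The Riccati recursion, with $P_0=P$, gives $A+BK_N=A/(1+P_{N-1}BR^{-1}B^\top)$. This number has the sign of $A$ and modulus $\kappa_0$. If $z(k)\in\mathbb B$ and $p_k/z(k)\in[0,\alpha]$, then $s_k=\alpha z(k)$ and
$$|z(k+1)|=\frac{\kappa_0\lambda+|A|P_N}{\lambda+P_N}\,|z(k)|\ge|z(k)|. \tag{20}$$
Moreover $p_{k+1}/z(k+1)\in[0,\alpha]$. Thus $|z(k)|$ does not decrease from time one until it leaves $\mathbb B$. For small $w(0)$, this contradicts (5).

*Sufficiency in (c).* Take $\bar\ell=\ell_1$ and a norm $H\ge\|\cdot\|$ with $H(Ab)\le\varrho H(b)$, where $\varrho<1$. Then (15) gives $\Phi_{k+1}\le\max\{\kappa,\varrho\}\Phi_k+C\|w(k)\|$. So (5) holds for all $z(0)$ and $w$.

*Sufficiency in (d).* Here and in the next step $\lambda_*=0$, so Lemma IV.3 is available. By Lemma IV.1, there is $c_1>0$ with
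$$(1-\kappa)\psi(s_k)\ge c_1\qquad\text{whenever }\|z(k)\|>r_0. \tag{21}$$
For $\nu\le1$, $H(b):=\sup_{j\ge0}\|A^jb\|$ is a norm with $H(Ab)\le H(b)$. With $\bar\ell=\ell_1$, (15) gives $\Phi_{k+1}\le\Phi_k-c_1+C\|w(k)\|$ for $k<k_*$. If $\|w\|_\infty$ is small, $\Phi_k$ falls by at least $c_1/2$ per step until $k_*$. So (18) holds with $\Theta=C(1+\|z(0)\|)$, and its first term is of class $\mathcal{KL}$.

*Sufficiency in (e).* For $\nu\le2$ we have $\|A^j\|\le C_A(j+1)$. Suppose that $E:=\sum_j\|w(j)\|<\infty$, and define
$$b_0:=\|d_0\|,\qquad b_{k+1}:=\xi_{k+1}\big(b_k+\|w(k)\|\big).$$
Unrolling (13) expresses $e(k+1)$ through $d_0,w(0),\dots,w(k)$. Each of these is multiplied by a power $A^j$ with $j\le k+1$, and by the same product of interpolation variables as in $b_k+\|w(k)\|$. Therefore
$$\|e(k+1)\|\le C_A(k+2)\big(b_k+\|w(k)\|\big),\qquad \|d_k\|\le C_A(k+1)b_k .$$
Substituting into (14) gives
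$$\frac{\psi(s_{k+1})}{k+2}\le\frac{\kappa\psi(s_k)}{k+1}+\ell_1C_A\big(b_k+\|w(k)\|-b_{k+1}\big).$$
So $\Upsilon_k:=\psi(s_k)/(k+1)+\ell_1C_Ab_k$ satisfies
$$\Upsilon_{k+1}\le\Upsilon_k-\frac{(1-\kappa)\psi(s_k)}{k+1}+C\|w(k)\|.$$
We also have $\Upsilon_0\le C\|z(0)\|$ and $\|z(k)\|\le C(k+1)\Upsilon_k$. Summing and using (21) gives $c_1\log(k_*+1)\le C(\|z(0)\|+E)$. Consequently
$$\max\Big\{k_*,\ \max_{k\le k_*}\|z(k)\|\Big\}\le\Theta(\|z(0)\|+E),\qquad\Theta(t):=\exp(C(1+t)). \tag{22}$$
The same argument applies from any starting time.

Fix $k$ and put $t:=\|z(0)\|$. By causality we may set $w(j)=0$ for $j\ge k$, so that $E=\sum_{j<k}\|w(j)\|$. If $E\le\delta_0$, then (18) with $\Theta(t+\delta_0)$ gives $\|z(k)\|\le\beta(t,k)+CE$ for some $\beta\in\mathcal{KL}$. For $E=0$ it also gives the upper bound in (19). If $E>\delta_0$, there are three cases.

- If $k\le k_*$ and $E\le t$, then (22) gives $\|z(k)\|\le(t/\delta_0)\Theta(2t)\eta^{k-\Theta(2t)}$, a bound of class $\mathcal{KL}$.
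- If $k\le k_*$ and $E>t$, then $\|z(k)\|\le\Theta(2E)$.
- If $k>k_*$, either $\|z(k)\|\le r_0$, or we apply (22) from the time just after the last visit to $\{\|z\|\le r_0\}$ before $k$. At that time $\|z\|\le C(1+E)$. Either way, $\|z(k)\|\le\Theta(C(1+E))$.

Since $E>\delta_0$, the last two bounds are at most $CE\exp(CE)$. This proves integral ISS, which implies GAS.

*Necessity in (c)–(e).* By (13), $(1-\xi_k)Ae(k)=Ap_k+Bu(k)-p_{k+1}$. The right-hand side lies in a fixed bounded set, so for some $D>0$,
$$(1-\xi_k)\|Ae(k)\|\le D. \tag{23}$$
Every value of $e(0)$ can occur. Indeed, let $p_0$ minimize $p\mapsto e(0)^\top p$ on the convex set $\mathbb F$, and take $z(0)=p_0-e(0)$. Then $p_0$ is the point of $\mathbb F$ nearest to $z(0)$. Also, $\|z(k)\|$ and $\|e(k)\|$ differ by at most a constant.

By the Jordan form, for $1\le\nu<\infty$ there is a real $v$ with $\|A^kv\|\ge ck^{\nu-1}$ for all $k\ge1$. For $\nu=\infty$ there is one with $\|A^kv\|\ge c\rho(A)^k$. Take $e(0)=\alpha_0v$ and $w(k)=-\tau A^{k+1}v$, with $\alpha_0,\tau\ge0$. Then $e(k)=\alpha_kA^kv$, where by (23)
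$$\alpha_{k+1}=\xi_k\alpha_k+\tau\ge\alpha_k+\tau-D/\|A^{k+1}v\|.$$

- If $\nu\ge3$, take $\tau=0$. Since $\sum_k1/\|A^kv\|<\infty$, a large $\alpha_0$ gives $\alpha_k\ge\alpha_0/2$ for all $k$. The state diverges, so GAS and all the other global properties fail.
- If $\nu=1$, then $w$ is bounded, and $\alpha_k\to\infty$ for large $\tau$. So global ISS fails.
- If $\nu=2$, take $\tau=0$. Then $\alpha_k\ge\alpha_0-C(1+\log k)$. For large $\alpha_0$ and a small fixed $c'>0$, we get $\alpha_k\ge\alpha_0/2$ at $k=\lfloor\exp(c'\alpha_0)\rfloor$. This gives the lower bound in (19).

It remains to exclude ISS for small residuals when $\nu=2$. Choose $|\mu|=1$ and independent vectors $v_1,v_2$ with $Av_1=\mu v_1$ and $Av_2=\mu(v_2+v_1)$. Take them real if $\mu$ is real. Otherwise $v_1,v_2,\bar v_1,\bar v_2$ are independent. In both cases,
$$\|\operatorname{Re}(\mu^k(\alpha v_2+\alpha'v_1))\|\ge c(\alpha+\alpha')\qquad\forall\alpha,\alpha'\ge0,\ k\in\mathbb N.$$
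For any $\tau>0$, take $w(k)=-\tau\operatorname{Re}(\mu^{k+1}v_2)$. Then (13) has solutions $e(k)=\operatorname{Re}(\mu^k(\alpha_kv_2+\alpha_k'v_1))$ with nonnegative coefficients, where
$$\alpha_{k+1}=\xi_k\alpha_k+\tau,\qquad\alpha_{k+1}'=\xi_k(\alpha_k+\alpha_k').$$
By (23), $(1-\xi_k)(\alpha_k+\alpha_k')\le D'$ for a constant $D'>0$. If $\alpha_k\ge2D'$ and $\alpha_k'\ge2D'^2/\tau$, then
$$\alpha_{k+1}\ge2D'(1-D'/\alpha_k')+\tau\ge2D',\qquad\alpha_{k+1}'\ge\alpha_k'+D'.$$
Starting in this region gives $\alpha_k'\to\infty$, however small $\tau$ is. ∎

**Remark IV.5 (On the choice of $\lambda$).** The dissipation inequality in [6] carries the term $\lambda\|e\|^2$, and the experiments there use $\lambda=10^9$. By part (a), neither the gain nor the tolerated residual deteriorates as $\lambda\to\infty$. Corollary III.5 applies under part (a) as well.

**Remark IV.6.** Every stabilizable pair with $\rho(A)\le1$ can be globally stabilized by some bounded feedback [18]. The restriction $\nu\le2$ is therefore specific to this controller. It resembles the known failure of saturated linear feedback on chains of three or more integrators [19].

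## V. Illustrative Example

All three cases below are computed exactly.

*a) An almost consistent predictor:* Let plant and model both be $F(z,u)=\operatorname{col}(z^{(2)},z^{(3)},u)$ on $\mathbb R^3$, where superscripts denote components. Take $N=2$, $K=0$, $Q=I$, $R=1$, $P=\operatorname{diag}(1,2,3)$, and
$$\mathbb U=[-1,1],\qquad\mathbb X_T=[-1,1]^3,\qquad\mathbb X_z=[-1,1]\times[-2,2]^2 .$$
Let the predictor be exact, except that its block $A^2$ is replaced by $(1-\varepsilon)A^2$, with $0<\varepsilon\le1/2$. From $z(0)=p_0=\operatorname{col}(0,0,1/(1-\varepsilon))$, the input $\mathbf u=0$ is feasible.

At time one, $e(1)=0$. Without the term $\xi\Delta(1)$, the first component of $z_{1|1}$ equals $1/(1-\varepsilon)>1$ for every decision. So the scheme of [6] becomes infeasible for arbitrarily small $\varepsilon$, whereas (6) stays feasible. The true state violates $\mathbb X_z$ by $\varepsilon/(1-\varepsilon)$ at time two under every input. The order of the violation bound in Theorem III.4 therefore cannot be improved.

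*b) An unstable scalar model:* Let $A=2$, $B=1$, $Q=4$, $R=5$, $P=20$ and $K=-8/5$, with $\mathbb U=\mathbb X_z=[-1,1]$ and $\mathbb X_T=[-5/8,5/8]$. For every horizon, $P_N=20$ and $\kappa_0=2/5$. Exponential ISS around $\mathbb F$ thus holds exactly when $\lambda>100/3$. For $\lambda=20$, (20) shows that one small residual makes the state grow by the factor $6/5$ per step until it leaves $\mathbb B$. The bound (8) in terms of $e$ remains valid along this trajectory.

*c) Chains of integrators:* For a controllable chain of $n$ discrete-time integrators, $\nu=n$. Theorem IV.4 gives the following for all horizons and weights.

| $n$ | Exponentially ISS around $\mathbb F$ | Integral ISS, GAS | Globally ISS for small residuals | Globally ISS |
|---|---|---|---|---|
| $1$ | yes | yes | yes | no |
| $2$ | yes | yes | no | no |
| $\ge3$ | yes | no | no | no |

## VI. Conclusions and Future Works

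With a large enough regularization weight, interpolation makes Koopman predictive control exponentially ISS with respect to the model residual, on a neighborhood of its whole feasible set. This covers unstable nonlinear models and nearly consistent multi-step predictors. For linear models with consistent predictors, the global stability properties of the scheme of [6] depend only on the Jordan structure of the model matrix.

### A. Future Works

The margins $\delta$ have not been optimized. For nonlinear models our margin depends on $\lambda$, and we assumed global minimizers. Unlike tube methods, the scheme allows small transient violations of the state constraints. The exact regularization threshold for unstable models with $L>1$ remains open, as does the global classification for $\varepsilon>0$.

## Appendix: Construction of the Weight

*Proof of Lemma IV.2.* Let $\rho(A)\le1$ and $M\ge1$. For each eigenvalue $\mu$ of $A$, put
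$$r_\mu(t):=\frac1M\sum_{j<M}\mu^{M-j}t^j .$$
The polynomial $t^M-r_\mu(t)$ vanishes at $\mu$. The product of these polynomials over all $L$ eigenvalues, counted with multiplicity, therefore annihilates $A$ by the Cayley–Hamilton theorem.

The coefficients of each $r_\mu$ have modulus at most $1/M$, and their moduli sum to at most one. Hence every nonempty product of the $r_\mu$ has coefficients of modulus at most $1/M$. Expanding gives $A^{ML}=\sum_{j<ML}c_jA^j$ with $|c_j|\le2^L/M$. So (16) holds with $\sigma=2^L/M$, and letting $M\to\infty$ gives $\sigma(A)=0$.

Let $\rho(A)>1$. Then
$$\sum_{j<n}\|A^jb\|\ge\|A^nb\|\sum_{i=1}^n\|A\|^{-i},$$
with equality when $L=1$. The last sum increases to $1/(\|A\|-1)$, which proves the second claim.

Finally, for $\sigma>\sigma(A)$ take $n$ as in (16) and define
$$H_i(b):=\|A^ib\|-\sigma\sum_{j<i}\|A^jb\|,\qquad H:=\max_{0\le i<n}H_i .$$
The function $H$ is Lipschitz and positively homogeneous, and $H\ge H_0=\|\cdot\|$. We have $H_i(Ab)=H_{i+1}(b)+\sigma\|b\|$, and $H_n\le0$ by (16). Hence $H(Ab)\le H(b)+\sigma\|b\|$. ∎
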